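# Testing Survey Data Credibility without a Noise Model: Fewer Samples and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A survey is credible for a regression task if the model fitted on it is close to the best model for the population. Basu et al. distinguish squared distance at most $\epsilon$ from squared distance above $5\epsilon$ with $O(\epsilon^{-2})$ population samples. They need a correctly specified model, homoskedastic noise with the same variance in the survey and the population, and a large survey. For Ridge and Kernel regression, we remove all three requirements. If the features have norm at most $r$, our tester uses $O(r\epsilon^{-3/2}+r^2\epsilon^{-1})$ samples, in any dimension and for any covariate distribution. For normalized features this is $O(\epsilon^{-3/2})$. In the worst case over dimensions, the bound is optimal when $r^2\le1/\epsilon$, and optimal up to a logarithmic factor otherwise. We also determine, up to constants, the sample complexity under the original noise model for Lasso, Ridge and Kernel regression.

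## 1 Introduction

Survey data are often used to fit a regression model that is then applied to a whole population. If the survey was collected with bias, this model may be far from the one that the population would produce. A few carefully collected population samples can expose the discrepancy, but such samples are expensive.

Basu, Chakraborty, Chanda, Das, Ghosh and Ray [1] formalized this task and proposed the tester SurVerify. It measures the loss of the survey model on population samples and subtracts its loss on the survey. The result is the squared distance between the two models plus the difference between the two noise levels. Hence the tester relies on these noise levels being equal. A survey that misrepresents the regression function may also misrepresent the noise, which leads to our question:

> *How many population samples are needed to test credibility when nothing is assumed about the noise or about the survey?*

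**Problem Formulation.** Let $\mathcal D^*$ be the population distribution of $(\mathbf x,y)$, let $S$ be the survey, and let $\mathcal F$ be a model class. Let $f_S$ be the least-squares fit on $S$ within $\mathcal F$, and put
$$f^*=\operatorname*{argmin}_{f\in\mathcal F}\mathbb E_{\mathcal D^*}(y-f(\mathbf x))^2,\qquad \eta=y-f^*(\mathbf x).$$
As in the problem statement and the proofs of [1], the *functional distance of distributions* (FDD) is measured from the fitted model:
$$\mathrm{FDD}^2=\Delta=\mathbb E_{\mathcal D^*}\big(f_S(\mathbf x)-f^*(\mathbf x)\big)^2 .$$
A tester receives $S$ and i.i.d. samples from $\mathcal D^*$ that are independent of $S$. With probability at least $1-\delta$, it must accept if $\Delta\le\epsilon$ and reject if $\Delta>5\epsilon$. Its sample complexity counts only the samples from $\mathcal D^*$.

**Related Works.** The main theorem of [1] gives sample complexity $O(\epsilon^{-2}\log(1/\delta))$. It asks for a survey of size $\Omega(\log d/\epsilon^2)$, $\Omega(d/\epsilon^2)$ or $\Omega(r^2/\epsilon^2)$ for Lasso, Ridge or Kernel regression, respectively.

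Faster rates are known for *exact null hypotheses*. The rate $\min\{\sqrt d/\epsilon,\epsilon^{-2}\}$ is familiar from signal detection with Gaussian noise [2, 3]. The exponent $3/2$ appears in the kernel two-sample tests of Hagrass, Sriperumbudur and Li [4, Remark 3.3], under a smoothness condition on the density ratio. Sang, Lin and Zhu [5] recently applied spectral regularization to specification testing in regression. Our null hypothesis is tolerant, and our target $f^*$ is a constrained minimizer that need not equal $\mathbb E[y\mid\mathbf x]$.

A second line of work *estimates explained variance* without learning the model [6, 7, 8]. The closest results are those of Kong and Valiant [8]. They allow arbitrary labels when the covariance is known or nearly known and a fourth-moment condition holds. For unknown covariance, they assume a linear model with independent noise and covariates that are a linear image of a product distribution. We allow arbitrary labels and an arbitrary unknown covariate distribution together, in exchange for norm bounds. To our knowledge, no rate below $\epsilon^{-2}$ was known in this setting in arbitrary dimension.

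We borrow several techniques. Multiplying two independently trained fits is double cross-fitting [9, 10]. Our treatment of averaged stochastic gradient descent (SGD) builds on [11, 12]. The lower bounds use the mixture method of Ingster and Paninski [3, 13], and Poissonized moment matching from distribution testing [14, 15, 16].

**Our Results.** Let $\Phi$ be the feature map of the class, with $\Phi(\mathbf x)=\mathbf x$ for the linear classes. Our main theorem uses only the first of the following assumptions.

**Assumption 1 (Boundedness).** For a known $r\ge1$, almost surely under $\mathcal D^*$,
$$\|\Phi(\mathbf x)\|\le r,\qquad \mathbb E[y^2\mid\mathbf x]\le1,\qquad |f^*(\mathbf x)|\le 1,\qquad |f_S(\mathbf x)|\le1 .$$

**Assumption 2 (The noise model of [1]).**
(a) $|y|\le1$, $\|\mathbf x\|_\infty\le1$ and $\mathbb E[\eta\mid\mathbf x]=0$.
(b) $\mathbb E[\eta^2\mid\mathbf x]=\sigma^2$ is constant.

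The condition $\mathbb E[\eta\mid \mathbf x]=0$ is implicit in [1], whose proofs use $\mathbb E\eta^2=\mathrm{Var}[\eta\mid\mathbf x]$. Those proofs also use the same $\sigma^2$ for the survey. Our contributions are as follows.

1. **Testing without a Noise Model.** For Ridge and Kernel regression, our algorithm CrossVerify uses $O\big((r\epsilon^{-3/2}+r^2\epsilon^{-1})\log(2/\delta)\big)$ samples under Assumption 1 alone (Theorem 2). The noise may be heteroskedastic, unbounded and correlated with the covariates. The survey may have any size and any origin.

2. **Exact Rates in the Original Model.** Under Assumption 2, the sample complexity is $\Theta(\min\{\sqrt D/\epsilon,\epsilon^{-2}\})$, for an explicit effective dimension $D$ of each of the three classes (Theorem 5).

3. **The Price of Heteroskedasticity.** Dropping only Assumption 2(b) forces $\Omega(r^2/(\epsilon\log 2r))$ samples (Theorem 6). Together with Theorem 2, this answers the question on heteroskedastic noise raised in [1] for Ridge and Kernel regression.

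**Organization of the paper:** Section 2 fixes notation, and Section 3 relates the FDD to a duality gap. Section 4 contains the algorithm, its guarantees and the lower bounds. Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Preliminaries: Regression Models and the Ridge Path

**Model classes.** The Kernel class is $\{\mathbf x\mapsto\langle\theta,\Phi(\mathbf x)\rangle:\|\theta\|\le1\}$, where $\Phi$ maps into a separable Hilbert space. The Ridge class is the special case $\Phi(\mathbf x)=\mathbf x\in\mathbb R^d$. The Lasso class replaces $\|\theta\|_2\le1$ by $\|\theta\|_1\le1$.

If $\|\mathbf x\|_\infty\le1$, then $r=\sqrt d$ is valid for the linear classes. If every function of a Ridge or Kernel class is bounded by $1$, as in the Rademacher step of [1], then $r=1$ is valid. Gaussian and Laplace kernels also have $r=1$.

**Notation.** Write $z=\Phi(\mathbf x)$, $\Sigma=\mathbb E[z\otimes z]$, $c=\mathbb E[yz]$ and $f^*=\langle\theta^*,z\rangle$. A minimizer $\theta^*$ exists by weak compactness, and $f^*$ is unique almost surely. Assumption 1 gives $\operatorname{tr}\Sigma\le r^2$ and $\mathbb E[\eta^2\mid\mathbf x]\le4$.

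We write $P$ for expectation over a fresh point of $\mathcal D^*$, and $P_n$ for an average over $n$ such points. The symbol $\lesssim$ hides absolute constants.

**The ridge path.** For $\lambda>0$, let $A=\Sigma+\lambda I$, $\|v\|_A^2=\langle v,Av\rangle$ and $\theta_\lambda=A^{-1}c$. The vector $\theta_\lambda$ attains the minimum in the Lagrange dual function
$$J(\lambda)=\min_\theta\Big\{P(y-\langle\theta,z\rangle)^2+\lambda(\|\theta\|^2-1)\Big\}.$$

## 3 FDD and the Duality Gap: A Decomposition for Arbitrary Noise

Without a noise model, the loss of $f_S$ no longer splits into $\Delta$ and a noise variance. We use instead the duality gap $\Gamma(\lambda)=P\eta^2-J(\lambda)$.

**Lemma 1 (Duality Gap Decomposition).** *For the Ridge and Kernel classes under Assumption 1,*
$$\Gamma(\lambda)=\|\theta_\lambda-\theta^*\|_A^2+\lambda(1-\|\theta^*\|^2).$$
*Moreover, let $\rho\in(0,1/2]$ and $\lambda_k=k^2\rho^2$ for $1\le k\le\lceil1/(2\rho)\rceil$. This grid lies in $[\rho^2,1]$, has at most $1/\rho$ points, and satisfies $\min_k\Gamma(\lambda_k)\le4\rho^2$.*

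Let $\Delta_\lambda=P(f_S-\langle\theta_\lambda,z\rangle)^2$. The lemma and the triangle inequality give
$$\big|\sqrt{\Delta_\lambda}-\mathrm{FDD}\big|\le\sqrt{\Gamma(\lambda)}.\tag{1}$$
It therefore suffices to find a grid point that nearly maximizes $J$, and to estimate $\Delta_\lambda$ there. Maximizing $J$ requires only *differences* of its values, so the unknown noise level $P\eta^2$ never has to be estimated.

## 4 CrossVerify: Testing Credibility without a Noise Model

### 4.1 Algorithm Design with Two Independent Fits

Given $2n$ samples and a parameter $\lambda$, the routine $\mathrm{SGD}_\lambda$ sets $\gamma=1/(4r^2)$ and $w_0=0$, iterates
$$w_t=w_{t-1}-\gamma\big[(\langle w_{t-1},z_t\rangle-y_t)z_t+\lambda w_{t-1}\big],$$
and returns $w=\frac1n\sum_{t=n+1}^{2n}w_t$.

> **Algorithm 1: CrossVerify$(S,\mathcal D^*,\alpha,\delta,\mathcal F)$**
>
> 1. Fit $f_S$. Set $\rho=\alpha/10$ and $n=\lceil C_0(r/\rho^3+r^2/\rho^2)\rceil$, where $C_0\geq1$ is a large absolute constant.
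> 2. Draw two training batches of size $2n$ and one evaluation batch of size $n$. Let $P_n$ average over the evaluation batch.
> 3. For each grid point $\lambda=\lambda_k$, run $\mathrm{SGD}_\lambda$ on the two training batches to get $w$ and $\tilde w$. Compute
> $$\hat J_\lambda=P_n\big[(y-\langle w,z\rangle)(y-\langle\tilde w,z\rangle)\big]+\lambda(\langle w,\tilde w\rangle-1),$$
> $$\hat\Delta_\lambda=P_n\big[(f_S-\langle w,z\rangle)(f_S-\langle\tilde w,z\rangle)\big].$$
> 4. Let $\hat\lambda$ maximize $\hat J_\lambda$ over the grid, and record $\sqrt{\max\{\hat\Delta_{\hat\lambda},0\}}$.
> 5. Run Steps 2–4 independently $R$ times, where $R$ is the least odd integer with $R\ge8\ln(1/\delta)$. Return the median record.

The batches may be too small for either $w$ or $\tilde w$ to be accurate. However, their errors are independent, and most of each error is spread thinly over many directions. The inner product of the two errors is then much smaller than their squared norms.

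### 4.2 Theoretical Analysis: Correctness and Sample Complexity

**Theorem 2 (Correctness of CrossVerify and Sample Complexity).** *Let $\mathcal F$ be a Ridge or Kernel class, and let the survey $S$ and the distribution $\mathcal D^*$ be arbitrary subject to Assumption 1. For $\alpha,\delta\in(0,1)$, CrossVerify uses $O\big((r/\alpha^3+r^2/\alpha^2)\log(2/\delta)\big)$ samples. With probability at least $1-\delta$, its output is within $\alpha$ of the FDD.*

*In particular, for $\epsilon\in(0,1)$, take $\alpha=\sqrt\epsilon/2$ and accept exactly when the output is at most $3\sqrt\epsilon/2$. Then:*

1. *If $\mathrm{FDD}^2\le\epsilon$, the test accepts with probability at least $1-\delta$.*
2. *If $\mathrm{FDD}^2>5\epsilon$, the test rejects with probability at least $1-\delta$.*

*Its sample complexity is*
$$O\left(\Big(\frac r{\epsilon^{3/2}}+\frac{r^2}\epsilon\Big)\log\frac2\delta\right).$$

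**Discussions:**

1. *Below $\epsilon^{-2}$.* The rate improves on [1] whenever $r^2\ll1/\epsilon$. The argument in [1] that $\epsilon^{-2}$ is tight compares two distributions of losses. It does not cover testers that also use the covariates.

2. *Testing versus Learning.* For $r=1$ and large dimension, learning a predictor with excess risk $\epsilon$ takes $\Omega(\epsilon^{-2})$ samples [17]. Testing credibility is polynomially cheaper, even without a noise model.

3. *Other Gaps and Other Fits.* Since the algorithm estimates the FDD, the factor $5$ can be replaced by any constant above $1$. The proof uses nothing about $f_S$ except $|f_S|\le1$, so it also covers weighted or otherwise adjusted fits.

The proof rests on two lemmas. In both, Assumption 1 holds, $\lambda\in[\rho^2,1]$ and $n\ge r^2/\rho^2$. We write
$$\kappa=\frac{r^2}{n\lambda}\le1,\qquad U=\Gamma(\lambda)+\rho^2 .$$

**Lemma 3 (Error Structure of SGD).** *The output of $\mathrm{SGD}_\lambda$ can be written as $w=\theta_\lambda+a+b$, where*
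$$\mathbb E[a\otimes a]\preceq\frac{10}n\,\Sigma A^{-2},\qquad \mathbb E\|b\|_A^2\le220\,\kappa U .$$

**Lemma 4 (Accuracy of the Cross Statistics).** *Let $\omega_\lambda=\frac1{n\rho^2}+\frac\kappa{n\rho^4}+\kappa$. Then*
$$\mathbb E\big(\hat J_\lambda-P_n\eta^2+\Gamma(\lambda)\big)^2\lesssim\omega_\lambda U^2,\qquad \mathbb E\big(\hat\Delta_\lambda-\Delta_\lambda\big)^2\lesssim\omega_\lambda U(U+\Delta_\lambda).$$

The term $P_n\eta^2$ can fluctuate by much more than $\epsilon$, but it is the same at every grid point. Also, $\kappa$ decays as $k^{-2}$ along the quadratic grid. This makes the failure probabilities summable with no logarithmic loss.

### 4.3 Lower Bounds on Sample Complexity: What the Noise Model Buys

In this subsection $\epsilon\le1/100$ and $\delta=1/3$. For Ridge we take $1\le r\le\sqrt d$, and for Lasso $r=\sqrt d$. Lower bounds for Kernel regression are for the worst kernel with the given $r$. Define the effective dimension $D$ as follows.

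| Class | Lasso | Ridge | Kernel |
|---|---|---|---|
| $D$ | $d$ | $\min\{d,\ r^2/\epsilon\}$ | $r^2/\epsilon$ |

**Theorem 5 (Exact Sample Complexity in the Original Model).** *Suppose Assumptions 1 and 2 hold and, as in [1], the survey supplies $\sigma^2$ to within $\epsilon/10$. For each of the three classes, the sample complexity is*
$$\Theta\Big(\min\Big\{\frac{\sqrt D}\epsilon,\ \frac1{\epsilon^2}\Big\}\Big).$$
*The lower bound holds even if $\sigma^2$ is known exactly. When $D\le\epsilon^{-2}$, the upper bound needs no information on $\sigma^2$, and hence no minimum survey size.*

Thus the rate of SurVerify is optimal exactly when $D=\Omega(\epsilon^{-2})$.

**Theorem 6 (The Price of Heteroskedasticity).** *For Ridge and Kernel regression, any tester that is correct whenever Assumptions 1 and 2(a) hold needs*
$$\Omega\Big(\frac{r^2}{\epsilon\log 2r}\Big)$$
*samples. In particular, Ridge regression with only $\|\mathbf x\|_\infty\le1$ needs $\Omega(d/(\epsilon\log 2d))$ samples, and so admits no dimension-free tester.*

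For Kernel regression, the three theorems give two regimes.

- If $r^2\le1/\epsilon$, the sample complexity is $\Theta(r\epsilon^{-3/2})$ with or without the noise model.
- If $r^2>1/\epsilon$, it is $\Theta(\epsilon^{-2})$ in the setting of [1]. Without the noise model, it is $r^2/\epsilon$ up to a factor $O(\log r)$.

## 5 Discussions, Limitations, and Future Works

For normalized Ridge and Kernel regression, credibility can be tested with $O(\epsilon^{-3/2})$ samples. In high dimension this rate is optimal, and neither a noise model nor a larger survey improves it.

Some questions remain. Theorems 2 and 6 differ by a logarithmic factor when $r^2>1/\epsilon$. Our lower bounds are for constant $\delta$. Theorem 2 uses the Euclidean constraint, so we do not determine the complexity of misspecified Lasso regression. We still require the population samples to be independent. Finally, we have not optimized constants or run experiments.

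# Appendix

## A Duality Gap Decomposition: Proof of Lemma 1

The objective defining $J(\lambda)$ equals $J(\lambda)+\|\theta-\theta_\lambda\|_A^2$ at every $\theta$. At $\theta^*$ it also equals $P\eta^2-\lambda(1-\|\theta^*\|^2)$. Comparing the two expressions gives the identity.

The claims on the size and range of the grid follow from $\lceil1/(2\rho)\rceil\le1/\rho$. By first-order optimality on the unit ball, there is $\lambda^*\ge0$ with
$$c-\Sigma\theta^*=\lambda^*\theta^*,\qquad\lambda^*(1-\|\theta^*\|)=0.$$
Hence $\theta_\lambda-\theta^*=(\lambda^*-\lambda)A^{-1}\theta^*$, and
$$\Gamma(\lambda)\le\frac{(\lambda-\lambda^*)^2}\lambda\|\theta^*\|^2+\lambda(1-\|\theta^*\|^2).$$

If $\lambda^*=0$, this gives $\Gamma(\lambda_1)\le\rho^2$. Otherwise $\|\theta^*\|=1$, and
$$\lambda^*=P[(y-f^*)f^*]\le Py^2/4\le1/4.$$
The last grid point is at least $1/4$, so there is a least $k$ with $\lambda_k\ge\lambda^*$. For this $k$ we have $\lambda_k-\lambda^*\le2k\rho^2$, and so $\Gamma(\lambda_k)\le4\rho^2$. ∎

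## B Error Structure of SGD: Proof of Lemma 3

Write $\Gamma=\Gamma(\lambda)$, $A_t=z_t\otimes z_t+\lambda I$ and $m_t=\langle\theta^*-\theta_\lambda,z_t\rangle$. Then $\mathbb EA_t=A$, and $\mathbb Em_t^2\le\Gamma$ by Lemma 1. Since $0\preceq A_t\preceq2r^2I$,
$$\gamma^2A_t^2\preceq\gamma A_t/2.\tag{2}$$

The vector $y_tz_t-A_t\theta_\lambda=(\eta_t+m_t)z_t-\lambda\theta_\lambda$ has mean zero. It therefore equals $\zeta_t+\zeta_t'$, where
$$\zeta_t=\eta_tz_t-\mathbb E[\eta_tz_t],\qquad\zeta'_t=m_tz_t-\mathbb E[m_tz_t].$$
These satisfy $\mathbb E[\zeta_t\otimes\zeta_t]\preceq4\Sigma$ and $\mathbb E\|\zeta_t'\|^2\le r^2\Gamma$. By linearity, $w_t-\theta_\lambda=u_t+v_t$, where $u_0=0$, $v_0=-\theta_\lambda$ and
$$u_t=(I-\gamma A_t)u_{t-1}+\gamma\zeta_t,\qquad v_t=(I-\gamma A_t)v_{t-1}+\gamma\zeta_t'.$$

Let $a$ and $b$ be the averages of $u_t$ and $v_t$ over $n<t\le2n$. For $1\le s\le2n$, put
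$$B_s=\gamma\sum_{t=\max(s,n+1)}^{2n}(I-\gamma A)^{t-s}.$$
Each $B_s$ is a function of $\Sigma$, and $0\preceq B_s\preceq A^{-1}$.

**Step 1: Bounding $a$.** We have $\mathbb Eu_t=0$ for all $t$. We claim that $C_t=\mathbb E[u_t\otimes u_t]\preceq4\gamma I$. The vector $u_{t-1}$ is centered and independent of the $t$-th sample, so cross terms vanish. By induction and (2),
$$C_t\preceq4\gamma\,\mathbb E(I-\gamma A_t)^2+4\gamma^2\Sigma\preceq4\gamma(I-\gamma A)+4\gamma^2\Sigma\preceq4\gamma I.$$

Now write $u_t=(I-\gamma A)u_{t-1}+\gamma\xi_t$. Here $\xi_t$ is $(\eta_t-\langle u_{t-1},z_t\rangle)z_t$ minus its conditional mean given the past. Thus
$$\mathbb E[\xi_t\otimes\xi_t]\preceq\mathbb E\big[(\eta_t^2+\langle z_t,C_{t-1}z_t\rangle)\,z_t\otimes z_t\big]\preceq(4+4\gamma r^2)\Sigma=5\Sigma.$$
Unrolling the recursion gives $a=\frac1n\sum_{s=1}^{2n}B_s\xi_s$. The $\xi_s$ are martingale differences, so
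$$\mathbb E[a\otimes a]\preceq\frac5{n^2}\sum_{s=1}^{2n}B_s\Sigma B_s\preceq\frac{10}n\Sigma A^{-2}.$$

**Step 2: Bounding $b$.** Expanding $\|v_t\|^2$ and using (2),
$$\begin{aligned}\mathbb E\|v_t\|^2&\le\mathbb E\|v_{t-1}\|^2-2\gamma\,\mathbb E\|v_{t-1}\|_A^2+2\gamma^2\,\mathbb E\|A_tv_{t-1}\|^2+2\gamma^2r^2\Gamma\\&\le\mathbb E\|v_{t-1}\|^2-\gamma\,\mathbb E\|v_{t-1}\|_A^2+\gamma\Gamma/2.\end{aligned}\tag{3}$$
Since $A\succeq\lambda I$, this implies $\mathbb E\|v_n\|^2\le(1-\gamma\lambda)^n\|\theta_\lambda\|^2+\Gamma/(2\lambda)$. We also have
$$(1-\gamma\lambda)^n\le\frac1{\gamma\lambda n}=4\kappa,\qquad\lambda\|\theta_\lambda\|^2\le2\lambda+2\Gamma,\qquad\kappa\lambda\le\rho^2.$$
Therefore $\lambda\,\mathbb E\|v_n\|^2\le9U$. Summing (3) over $n<t\le2n$ now gives
$$\sum_{t=n}^{2n-1}\mathbb E\|v_t\|_A^2\le\frac{9U}{\gamma\lambda}+\frac{n\Gamma}2\le37nU.$$

Write $v_t=(I-\gamma A)v_{t-1}+\gamma\xi_t'$, where $\xi'_t$ is $(m_t-\langle v_{t-1},z_t\rangle)z_t$ minus its conditional mean. Then $\mathbb E\|\xi_t'\|^2\le2r^2(\Gamma+\mathbb E\|v_{t-1}\|_A^2)$. These bounds sum to at most $76r^2nU$ over $n<t\le2n$. Unrolling from time $n$,
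$$b=\frac{B_nv_n}{\gamma n}+\frac1n\sum_{s=n+1}^{2n}B_s\xi_s'.$$
The summands are orthogonal in expectation, and $\|B_sv\|_A^2\le\|v\|^2/\lambda$ for every $v$. Hence
$$\mathbb E\|b\|_A^2\le\frac{9U}{\gamma^2n^2\lambda^2}+\frac{76r^2U}{n\lambda}=144\kappa^2U+76\kappa U\le220\kappa U.\qquad∎$$

## C Accuracy of the Cross Statistics: Proof of Lemma 4

Let $e=w-\theta_\lambda=a+b$ and $g(z)=\langle w-\theta^*,z\rangle$. Tildes denote the independent copies from the second training batch.

**Step 1: The product of the two errors.** Let $M\in\{A,\Sigma\}$. By Lemma 3, for every fixed $v$,
$$\mathbb E\langle v,Ma\rangle^2\le\frac{10}n\|v\|_A^2,\qquad\mathbb E\|a\|_A^2\le\frac{10}n\operatorname{tr}(\Sigma A^{-1})\le10\kappa.$$
Apply the first inequality conditionally to $\langle a,M\tilde a\rangle$, $\langle a,M\tilde b\rangle$ and $\langle b,M\tilde a\rangle$. For the remaining term, use $|\langle b,M\tilde b\rangle|\le\|b\|_A\|\tilde b\|_A$ and independence. This gives
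$$\mathbb E\langle e,M\tilde e\rangle^2\lesssim\frac\kappa n+\frac{\kappa U}n+\kappa^2U^2.\tag{4}$$

**Step 2: Pointwise errors.** Fix $z$ with $\|z\|\le r$. Taking expectations over the training batch, define
$$q(z)=\mathbb E\,g(z)^2,\qquad\beta(z)=\mathbb E\langle\theta_\lambda-\theta^*+b,z\rangle^2.$$
Lemma 3 gives $\mathbb E\langle a,z\rangle^2\le10\kappa$, so $q\le20\kappa+2\beta$. Lemmas 1 and 3 give $\mathbb E\|\theta_\lambda-\theta^*+b\|_A^2\lesssim U$. Consequently $P\beta\lesssim U$, and $\beta(z)\lesssim r^2U/\lambda=n\kappa U$. It follows that
$$Pq\lesssim\kappa+U,\qquad Pq^2\lesssim\kappa^2+n\kappa U^2.\tag{5}$$

**Step 3: The statistic $\hat J_\lambda$.** Condition on the training batches. Since $c=A\theta_\lambda$, the conditional mean of $\hat J_\lambda$ is
$$Py^2-\langle c,w+\tilde w\rangle+\langle w,A\tilde w\rangle-\lambda=J(\lambda)+\langle e,A\tilde e\rangle.$$
So $\hat J_\lambda-P_n\eta^2+\Gamma(\lambda)$ has conditional mean $\langle e,A\tilde e\rangle$. Its conditionally random part is $P_n[g\tilde g-\eta(g+\tilde g)]$.

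By independence of the two runs and $\mathbb E[\eta^2\mid\mathbf x]\le4$, the expected conditional variance is $\lesssim(Pq^2+Pq)/n$. With (4) and (5), the total second moment is
$$\lesssim\frac{\kappa+U}n+\kappa U^2\le\omega_\lambda U^2,$$
where the last step uses $U\ge\rho^2$.

**Step 4: The statistic $\hat\Delta_\lambda$.** Let $\psi=P[(f_S-\langle\theta_\lambda,z\rangle)z]$. The conditional mean of $\hat\Delta_\lambda$ is
$$\Delta_\lambda-\langle\psi,e+\tilde e\rangle+\langle e,\Sigma\tilde e\rangle.$$
By Cauchy–Schwarz, $\langle\psi,v\rangle^2\le\Delta_\lambda\|v\|_A^2$ for all $v$. In particular, $\langle\psi,A^{-1}\psi\rangle\le\Delta_\lambda$. Lemma 3 then gives
$$\mathbb E\langle\psi,e\rangle^2\lesssim\Delta_\lambda(1/n+\kappa U).$$

Let $h=f_S-f^*$, so that $|h|\le2$ and $\hat\Delta_\lambda=P_n[(h-g)(h-\tilde g)]$. The expected conditional variance is $\lesssim(Ph^4+Pq^2)/n$. By (1), $Ph^4\le4\Delta\le8(\Delta_\lambda+U)$. Together with (4) and (5),
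$$\mathbb E(\hat\Delta_\lambda-\Delta_\lambda)^2\lesssim(\Delta_\lambda+U)\Big(\frac1n+\kappa U\Big)+\frac\kappa n\le\omega_\lambda U(U+\Delta_\lambda).\qquad∎$$

## D Correctness of CrossVerify and Sample Complexity: Proof of Theorem 2

Consider one run of Steps 2–4, and write $U_\lambda=\Gamma(\lambda)+\rho^2$. At the grid point $\lambda_k$ we have $\kappa=r^2/(n\rho^2k^2)$. Therefore
$$\sum_k\omega_{\lambda_k}\le\frac1{n\rho^3}+\frac{\pi^2}6\Big(\frac{r^2}{n^2\rho^6}+\frac{r^2}{n\rho^2}\Big)\le\frac5{C_0}.$$
Apply Lemma 4, Markov's inequality and a union bound. If $C_0$ is large enough, then with probability at least $3/4$ every grid point satisfies
$$|\hat J_\lambda-P_n\eta^2+\Gamma(\lambda)|\le U_\lambda/2,\qquad|\hat\Delta_\lambda-\Delta_\lambda|\le\sqrt{U_\lambda(U_\lambda+\Delta_\lambda)}.\tag{6}$$

Assume (6). By Lemma 1, some grid point $\lambda_\circ$ has $\Gamma(\lambda_\circ)\le4\rho^2$. The term $P_n\eta^2$ cancels in the inequality $\hat J_{\hat\lambda}\ge\hat J_{\lambda_\circ}$, leaving
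$$-\tfrac12\Gamma(\hat\lambda)+\tfrac12\rho^2\ge-\tfrac32\Gamma(\lambda_\circ)-\tfrac12\rho^2.$$
So $\Gamma(\hat\lambda)\le14\rho^2$ and $U_{\hat\lambda}\le15\rho^2$.

Replacing $\hat\Delta_{\hat\lambda}$ by its positive part preserves (6). If $\Delta_{\hat\lambda}\ge U_{\hat\lambda}$, use $|\sqrt s-\sqrt t|\le|s-t|/\sqrt t$ with $t=\Delta_{\hat\lambda}$. Otherwise use $|\sqrt s-\sqrt t|\le\sqrt{|s-t|}$. In both cases, the record is within $\sqrt{2U_{\hat\lambda}}\le\sqrt{30}\,\rho$ of $\sqrt{\Delta_{\hat\lambda}}$. By (1), its distance from the FDD is at most
$$(\sqrt{30}+\sqrt{14})\rho<10\rho=\alpha.$$

By Hoeffding's inequality, the median of the $R$ records fails with probability at most $e^{-R/8}\le\delta$. The algorithm uses $5nR$ samples.

Finally, take $\alpha=\sqrt\epsilon/2$. A successful output is at most $3\sqrt\epsilon/2$ when $\Delta\le\epsilon$. It exceeds $(\sqrt5-\frac12)\sqrt\epsilon>3\sqrt\epsilon/2$ when $\Delta>5\epsilon$. ∎

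## E Exact Sample Complexity in the Original Model: Proof of Theorem 5

### E.1 Upper Bounds

**Case $D>\epsilon^{-2}$.** We use the statistic of [1]. The average $P_n(y-f_S)^2$ has mean $\Delta+\sigma^2$ and variance $O(1/n)$. Subtract the supplied value of $\sigma^2$ and compare with $3\epsilon$. By Chebyshev's inequality, $O(\epsilon^{-2})$ samples suffice.

**Case $D=r^2/\epsilon\le\epsilon^{-2}$.** Here $r^2/\epsilon\le r\epsilon^{-3/2}=\sqrt D/\epsilon$, and Theorem 2 applies.

**Case $D=d\le\epsilon^{-2}$.** We use the classical analysis-of-variance statistic. Take $n=\lceil C\sqrt d/\epsilon\rceil$ with $C\geq2$, so that $n\ge2d$. Let $\Pi$ be the projection onto the column space of the $n\times d$ design matrix, and let $p\le d$ be its rank. Put
$$Q=\Pi-\frac p{n-p}(I-\Pi),\qquad\text{so that}\quad\operatorname{tr}Q=0,\quad\|Q\|_F^2\le2d.$$
The vector of residuals $y_i-f_S(\mathbf x_i)$ is $\mathbf h+\boldsymbol\eta$, where $h_i=f^*(\mathbf x_i)-f_S(\mathbf x_i)$. Since $Q\mathbf h=\mathbf h$, the statistic $T=(\mathbf h+\boldsymbol\eta)^\top Q(\mathbf h+\boldsymbol\eta)/n$ satisfies
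$$nT=\|\mathbf h\|^2+2\,\mathbf h^\top\boldsymbol\eta+\boldsymbol\eta^\top Q\boldsymbol\eta.$$

The first term has mean $n\Delta$ and variance at most $4n\Delta$. The second has second moment $4\sigma^2n\Delta\le4n\Delta$. Given the design, the third has mean $\sigma^2\operatorname{tr}Q=0$ and variance
$$\sum_iQ_{ii}^2\,\mathrm{Var}[\eta_i^2\mid\mathbf x_i]+2\sigma^4\sum_{i\ne j}Q_{ij}^2\le8d.$$
So $\mathbb E(T-\Delta)^2\lesssim\Delta/n+d/n^2$.

Accept exactly when $T\le3\epsilon$. An error requires $|T-\Delta|\ge\max\{2\epsilon,2\Delta/5\}$. This has probability $\lesssim1/(n\epsilon)+d/(n\epsilon)^2$, which is below $1/3$ for large $C$.

### E.2 Lower Bounds

**The survey.** Here and in Appendix F, we fix one survey with $f_S=0$ for all instances.

The bounds also hold for arbitrarily large i.i.d. surveys. In each construction the covariates lie in a fixed finite set, and $P(f^*)^2$ is either at most $\epsilon/2$ or at least $6\epsilon$. Draw the survey covariates uniformly from this set, with independent labels from the law $\mathcal Q_0$ below. The survey then has the same law in every instance. As it grows, $\max|f_S|\le\sqrt\epsilon/10$ on the set with probability tending to one, and this perturbation changes none of the required answers.

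**Labels with constant variance.** For $|m|\le1/2$, define a law on $\{-1,0,1\}$ by
$$\mathcal Q_m(\pm1)=\frac{1+2m^2\pm2m}4,\qquad\mathcal Q_m(0)=\frac12-m^2.$$
It has mean $m$ and variance $1/2$. Its likelihood ratio against $\mathcal Q_0$ is $L_m(y)=1+2my+2m^2(2y^2-1)$, and
$$\mathbb E_{\mathcal Q_0}[L_mL_{m'}]=1+2mm'+4m^2m'^2.$$

Let $\mu^2=6\epsilon$. We fix a covariate distribution and draw $y\sim\mathcal Q_{f(\mathbf x)}$. Under the null, $f=0$. Under the alternative, $f\in\mathcal F$ is random, with $|f|\le1/2$, $Pf^2=\mu^2$ and $Pf^4\le3\mu^4$. All these instances satisfy Assumptions 1 and 2, with $f^*=f$ and $\sigma^2=1/2$.

For independent copies $f,f'$, the $\chi^2$-divergence of the $n$-sample mixture from the null satisfies
$$1+\chi^2=\mathbb E\big(1+2P[ff']+4P[f^2f'^2]\big)^n\le e^{12n\mu^4}\,\mathbb E\,e^{2nP[ff']}.\tag{7}$$

**Ridge.** Let $d'\in(d/2,d]$ be a power of two. Scale the rows of a $d'\times d'$ Hadamard matrix by $r/\sqrt d$, and pad them with zeros. This gives $d'$ orthogonal points in $\mathbb R^d$ with
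$$\|\mathbf x_j\|_\infty\le1,\qquad r^2/2\le\|\mathbf x_j\|_2^2\le r^2.\tag{8}$$
Any prescribed values $f(\mathbf x_j)$ are realized by $\theta=\sum_jf(\mathbf x_j)\mathbf x_j/\|\mathbf x_j\|^2$, and $\|\theta\|^2\le2r^{-2}\sum_jf(\mathbf x_j)^2$.

Let $\mathbf x$ be uniform on $k=\min\{d',\lfloor r^2/(12\epsilon)\rfloor\}$ of these points, so that $k\gtrsim D$. Let $f$ take independent uniform values $\pm\mu$ on them. Then $\|\theta\|\le1$, and
$$\mathbb E\,e^{2nP[ff']}=\cosh(2n\mu^2/k)^k\le e^{2n^2\mu^4/k}.$$

**Kernel.** Use the same instances with the linear kernel in dimension $d\ge r^2/\epsilon$.

**Lasso.** Let $\mathbf x$ be uniform on $\{\pm1\}^d$. Put $s=\min\{d,\lfloor1/(4\mu^2)\rfloor\}$ and $\ell=\lfloor d/s\rfloor$, so that $s\ell\ge d/2$. In each of $s$ disjoint blocks of $\ell$ coordinates, choose one coordinate uniformly and give it the coefficient $\pm\mu/\sqrt s$ with a uniform sign. All other coefficients are zero.

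Then $\|\theta\|_1\le1/2$, $Pf^2=\mu^2$ and $Pf^4\le3\mu^4$. If $2n\mu^2\le s$, the inequality $\cosh t\le1+t^2$ on $[0,1]$ gives
$$\mathbb E\,e^{2nP[ff']}=\Big(1+\frac{\cosh(2n\mu^2/s)-1}\ell\Big)^s\le e^{8n^2\mu^4/d}.$$

**Conclusion.** Let $n\le c_0\min\{\sqrt D/\epsilon,\epsilon^{-2}\}$ for a small absolute constant $c_0$. In the Lasso case, this ensures $2n\mu^2\le s$. In all cases, (7) gives $\chi^2\le1/4$, so the total variation distance is at most $1/4$. A tester with error $1/3$ needs distance at least $1/3$. ∎

## F The Price of Heteroskedasticity: Proof of Theorem 6

It suffices to treat Ridge regression. For bounded $r$, the claim follows from the lower bound in Theorem 5, so assume that $r$ is large. Put $k=\lfloor r^2/2\rfloor-1$, and take orthogonal points $\mathbf x_0,\dots,\mathbf x_k$ as in (8). Every assignment of values in $\{0,\pm1\}$ to these points is realized in $\mathcal F$.

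**Step 1: Weights with vanishing moments.** Let $L=\lceil2\ln k\rceil$, $B=(10L+1)^2$, and
$$t_i=\frac{B+1}2-\frac{B-1}2\cos\frac{i\pi}L\in[1,B],\qquad\nu_i=\prod_{j\ne i}\frac{t_j}{t_j-t_i}\qquad(0\le i\le L).$$
By Lagrange interpolation, $\sum_i\nu_i\,p(t_i)=p(0)$ for every polynomial $p$ of degree at most $L$. Hence
$$\sum_i\nu_i=1,\qquad\sum_i\nu_it_i^j=0\quad(1\le j\le L).\tag{9}$$
The sign of $\nu_i$ is $(-1)^i$. This is also the value at $t_i$ of $T_L\big(\frac{B+1-2t}{B-1}\big)$, where $T_L$ is the Chebyshev polynomial. Therefore
$$W:=\sum_i|\nu_i|=T_L\Big(\frac{B+1}{B-1}\Big)=\cosh\Big(L\ln\frac{\sqrt B+1}{\sqrt B-1}\Big)\le\cosh\frac15<1.03.$$

**Step 2: Two priors.** Independently for $1\le j\le k$, let $V_j=t_i$ with probability $|\nu_i|/(Wt_i)$, and let $V_j=0$ with the remaining probability. Then $\mathbb EV_j=1$ and $\mathbb EV_j^2\le B$.

Give $\mathbf x_j$ the weight $p_j=8\epsilon V_j/k$, and give $\mathbf x_0$ the weight $p_0=1$. The covariate distribution is obtained by dividing these weights by their sum $Z$.

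Under the *far* prior, $j$ is *active* if $V_j=t_i$ with $\nu_i>0$. Under the *close* prior, $j$ is active if $V_j=t_i$ with $\nu_i<0$. At active points, $f$ is an independent uniform sign. At all other points, including $\mathbf x_0$, we set $f=0$. The label $y\in\{\pm1\}$ has conditional mean $f(\mathbf x)$. Then $f^*=f$, and Assumptions 1 and 2(a) hold.

We have $\Delta=M/Z$, where $M$ is the total active weight. By (9),
$$\mathbb EM=8\epsilon\,\frac{W+1}{2W}\ge7.8\epsilon\quad\text{(far)},\qquad\mathbb EM=8\epsilon\,\frac{W-1}{2W}\le0.12\epsilon\quad\text{(close)}.$$
Also $\mathbb EZ=1+8\epsilon\le1.08$. The variances of $M$ and $Z$ are at most $64\epsilon^2B/k$, and $B/k\to0$. So for large $k$, with probability at least $0.99$, we have $\Delta\ge6\epsilon$ under the far prior and $\Delta\le\epsilon/2$ under the close prior.

**Step 3: Poissonization.** Let
$$n=\Big\lfloor\frac{kL}{32e^2B\epsilon}\Big\rfloor=\Theta\Big(\frac{r^2}{\epsilon\log r}\Big),$$
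and suppose that a tester uses at most $n$ samples. Observe independent $\mathrm{Poi}(2np_j)$ numbers of labels at the points $\mathbf x_j$. Given the instance and the total count, these observations in random order are i.i.d. from $\mathcal D^*$. For large $k$, the total count is at least $n$ with probability at least $0.99$.

Running the tester on the first $n$ observations shows that the two priors induce Poissonized experiments at total variation distance at least $1/3-0.04$.

**Step 4: Indistinguishability.** Under each prior, the data at different points are independent. The data at $\mathbf x_0$ have the same law under both priors.

Fix $j\ge1$, and let $\tau=16n\epsilon/k\le L/(2e^2B)$. Given $N$ observations at $\mathbf x_j$, the label string is uniform if $j$ is inactive. If $j$ is active, it is a single uniform sign repeated $N$ times; call this law $\pi_N$. The probabilities that the two priors assign to a count $N$ and a string $\mathbf s$ differ by
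$$\big(\pi_N(\mathbf s)-2^{-N}\big)\sum_i\frac{\nu_i}{Wt_i}\,e^{-\tau t_i}\frac{(\tau t_i)^N}{N!}.$$
The first factor vanishes for $N\le1$, and its absolute values sum over $\mathbf s$ to at most $2$. After expanding the exponential, the total variation distance at $\mathbf x_j$ is at most
$$\sum_{N\ge2}\sum_{l\ge0}\frac{\tau^{N+l}}{N!\,l!}\,\Big|\sum_i\frac{\nu_i}W\,t_i^{N+l-1}\Big|.$$
By (9), the terms with $N+l\le L+1$ vanish. The remaining terms sum to at most
$$\sum_{s\ge L+2}\frac{(2\tau B)^s}{s!}\le\sum_{s\ge L+2}\Big(\frac{2e\tau B}s\Big)^s\le\sum_{s\ge L+2}e^{-s}\le k^{-2}.$$
Summing over the $k$ points, the two experiments are at distance at most $1/k$. For large $k$, this contradicts Step 3. ∎
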